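# Selecting a bounded number of threshold lags at the optimal rate, from smooth to abrupt transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction adaptive lasso of Jiang and Xia selects the threshold variable of a smooth threshold autoregressive (STAR) model. Their oracle theorem fixes the number $q$ of candidate lags, the transition width $h>0$ and all coefficients. We prove the oracle property uniformly over bounded widths, including the abrupt case $h=0$, with $q$ as large as half the sample size $T$. With a sparse initial estimator and tuning that adapts to $h$, it suffices that the nonzero coordinates of the direction exceed a constant multiple of $\sqrt{hL/T}+L/T$, where $L\ge\log q$ and $L\to\infty$. For Gaussian errors, no method selects uniformly consistently below this order. Normal limits are obtained when the active set is fixed. We assume a contractive autoregression of fixed order, bounded parameters, a known bound on the number of active lags, a positive sub-Gaussian error density and a nonvanishing threshold effect.

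**Keywords and phrases:** Smooth threshold AR model, Change plane, Adaptive lasso, Oracle property, Minimax lower bound.

## 1. INTRODUCTION

The threshold autoregressive (TAR) model of Tong and Lim (1980) jumps from one linear regime to another, while the STAR model of Chan and Tong (1986) moves between them gradually. In either case one must decide which lags drive the change. Jiang and Xia (2011) addressed this question in the model

$$y_t=x_t^\top a+(x_t^\top b)\,\Phi\Big(\theta_0+\sum_{j=1}^q\theta_jy_{t-j}\Big)+\varepsilon_t,$$

where $x_t=(1,y_{t-1},\dots,y_{t-p})^\top$ and $\Phi$ is the standard normal distribution function. They applied the adaptive lasso of Zou (2006) to the direction of $(\theta_1,\dots,\theta_q)$, because its length only describes the sharpness of the transition and may be very large. Their main result, Theorem 4.2, gives selection consistency and asymptotic normality. It holds the length fixed, however, so it does not reach the nearly abrupt transitions that motivate the method. It also fixes $q$ and the nonzero coefficients.

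We separate direction from width and study

$$y_t=x_t^\top a+(x_t^\top b)\,\Phi(z_t/h)+\varepsilon_t,\qquad z_t=\mu+\sum_{j=1}^q\beta_jy_{t-j},\tag{1}$$

where $\beta$ has Euclidean norm $|\beta|=1$, $h\ge0$, and $\Phi(z/0)=1\{z>0\}$. The case $h>0$ is the model above with $\theta=(\mu,\beta)/h$. The case $h=0$ is a TAR model. Under the conditions given below, for Gaussian errors and $q\to\infty$ with $q\le T/2$, we show that the smallest coefficient that can be selected has order

$$\sqrt{\frac{h\log q}{T}}+\frac{\log q}{T}.$$

The direction adaptive lasso has the oracle property at this order without knowledge of $h$.

Most related work concerns an abrupt threshold. Chan (1993) proved $T$-consistency for a given scalar threshold variable. A linear index of fixed dimension is treated by Seo and Linton (2007), Kang et al. (2022) and Lee, Liao, Seo and Shin (2021), who have also considered $\ell_0$ selection of its components. Mukherjee, Banerjee and Ritov (2021) obtain minimax estimation rates for a change plane with independent data. They allow growing sparsity and heavy tails, which we do not. Seo and Linton (2007) and Ohnishi and Li (2026) smooth the indicator at a width chosen by the analyst, and the scale $\sqrt{h/T}$ appears in their analyses.

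The passage between the rates $\sqrt{h/T}$ and $1/T$ is known in other models. See Amiri and Dachian (2020) for Poisson processes, and Hsu and Mazumdar (2023), Kuchelmeister and van de Geer (2023) and Matsumoto and Mazumdar (2025) for binary regression with independent Gaussian covariates. Those results concern estimation. To our knowledge, the optimal order for exact lag selection in (1), and an oracle theorem uniform in the unknown width, are new.

Write $\eta=(a,b,\mu,\beta,h)$, mark true values by a star, and let $K=\{j:\beta_j^*\ne0\}$. Fix $p\ge1$, $k\ge2$, $M\ge2$ and $0<\rho<1$. We assume the following.

**(C1)** The $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2$, and $\varepsilon_t$ is independent of $\mathscr F_{t-1}=\sigma(y_s,s<t)$. Their density $f$ is bounded away from zero on bounded intervals, and $f(u)\le M_0e^{-u^2/M_0}$ for some $M_0$.

**(C2)** We have $|K|\le k$, each of $|a^*|,|a^*+b^*|,|\mu^*|,h^*$ is at most $M/2$, and
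$$\sup_{0\le u\le1}\sum_{j=1}^p|a_j^*+b_j^*u|\le\rho .$$

The last inequality is the stationarity condition of Jiang and Xia. Since an active lag may be of order $T$, we cannot rely on a uniform mixing rate. The following bound takes its place.

**Lemma 1.1.** *Under (C1) and (C2), model (1) has a strictly stationary solution, unique in law. There are $c,C>0$, depending only on $p,M,\rho,f$, such that for every finite $I\subset\mathbb Z$ the vector $(y_s)_{s\in I}$ has a density bounded by $C^{|I|}e^{-c|u|^2}$.*

Section 2 studies a sparse least squares estimator. Section 3 contains the oracle theorem and Section 4 the matching lower bound. Section 5 comments on computation, and the proofs are in the Appendix.

## 2. THE SPARSE CONDITIONAL LEAST SQUARES ESTIMATOR

We observe $y_1,\dots,y_T$ from the stationary solution. Let $q\ge2$, $m=\max(p,q)$ and $n=T-m$. Both $q$ and $\eta^*$ may depend on $T$, and limits are taken as $n\to\infty$. The sequence $\eta^*$ is arbitrary subject to our conditions, so the results are uniform over them.

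Measure an affine function of the lags by the Euclidean norm of its coefficients. Fix $0<\nu\le M/2$ and assume

**(C3)** $|b^*|\ge\nu$ and $h^*+\min_{s\in\mathbb R}|x^\top b^*-sz^*|\ge\nu$.

The second inequality is automatic if $h^*\ge\nu$. For small $h^*$ it says that the regimes are separated by a jump and not merely by a kink. From now on, constants depend only on $p,k,M,\nu,\rho,f$.

Let $\Theta$ be the set of $\eta$ with $|\beta|=1$, $0\le h\le M$ and $|a|,|a+b|,|\mu|\le M$. For $S\subset\{1,\dots,q\}$ put

$$\Theta_n(S)=\{\eta\in\Theta:\ h\ge1/n,\ \beta_j=0\text{ for }j\notin S\}.$$

The restriction $h\ge1/n$ applies to the estimators only and makes their criteria continuous. Define

$$Q(\eta)=\sum_{t=m+1}^T\{y_t-g_t(\eta)\}^2,\qquad g_t(\eta)=x_t^\top a+(x_t^\top b)\Phi(z_t/h).$$

The sparse least squares estimator $\tilde\eta$ minimizes $Q$ over $\bigcup_{|S|\le k}\Theta_n(S)$. The oracle estimator $\eta^O$ minimizes $Q$ over $\Theta_n(K)$. The map $\eta\mapsto(a+b,-b,-\mu,-\beta,h)$ only relabels the regimes, so we always compare $\eta^*$ with a version satisfying $\beta^\top\beta^*\ge0$.

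Errors are measured by

$$\delta(\eta)=|\mu-\mu^*|+|\beta-\beta^*|+|h-h^*|,$$

$$\Delta(\eta)=n\Big\{|a-a^*|^2+|b-b^*|^2+\frac{\delta(\eta)^2}{h^*+\delta(\eta)}\Big\},$$

with $0/0=0$. Solving a quadratic inequality shows that

$$\Delta(\eta)\le\tau\quad\Longrightarrow\quad\delta(\eta)\le r(\tau):=\sqrt{h^*\tau/n}+\tau/n.\tag{2}$$

**Theorem 2.1.** *Under (C1)–(C3), for all large $n$ and all $\tau\ge1$,*

$$P\{\Delta(\tilde\eta)>\tau\}\le Cq^ke^{-c\tau}+C/\tau,\qquad P\{\Delta(\eta^O)>\tau\}\le C/\tau .$$

*In particular, $\delta(\tilde\eta)=O_p(r(\log q))$ and $\delta(\eta^O)=O_p(r(1))$.*

## 3. THE DIRECTION ADAPTIVE LASSO ESTIMATOR

Let $\tilde S$ be the support of $\tilde\beta$. For $\lambda,\gamma>0$, let $\hat\eta$ be any global minimizer over $\Theta_n(\tilde S)$ of

$$Q(\eta)+\lambda\sum_{j\in\tilde S}w_j|\beta_j|,\qquad w_j=|\tilde\beta_j|^{-\gamma}.\tag{3}$$

This is the criterion of Jiang and Xia, with $\tilde\eta$ as the initial estimator. Put $\beta_{\min}=\min_{j\in K}|\beta_j^*|$.

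For the limit laws, choose $i\in K$ with $|\beta_i^*|$ largest. Let $\xi$ consist of $a,b,\mu,h$ and $(\beta_j)_{j\in K\setminus\{i\}}$. Near the true value, the constraint $|\beta|=1$ determines $\beta_i$. Also let $\alpha=(a^\top,b^\top)^\top$ and $\chi_t=(x_t^\top,\Phi(z_t^*/h^*)x_t^\top)^\top$. Define

$$U_T=E\Big(\frac{\partial g_t(\eta^*)}{\partial\xi}\frac{\partial g_t(\eta^*)}{\partial\xi^\top}\Big)\quad(h^*>0),\qquad U_T^0=E(\chi_t\chi_t^\top).$$

**Theorem 3.1.** *Assume (C1)–(C3). There is a constant $A\ge1$ with the following property. Let $L=L_T\ge\log q$ tend to infinity. Suppose that $\lambda$ and $\gamma$, which may depend on $T$ and on the data, satisfy*

$$\lambda r(1)\Big(\frac2{\beta_{\min}}\Big)^\gamma\to_p0,\qquad P\Big(\frac{\lambda r(1)}{\{Ar(L)\}^\gamma}\ge L^A\Big)\to1.\tag{4}$$

*Then the following statements hold.*

1. *Sign consistency:*
$$P(\operatorname{sgn}\hat\beta_j=\operatorname{sgn}\beta_j^*\text{ for all }j\le q)\to1.$$

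2. *Oracle fit and rates: $Q(\hat\eta)=Q(\eta^O)+o_p(1)$, and*
$$|\hat\alpha-\alpha^*|=O_p(n^{-1/2}),\qquad\delta(\hat\eta)=O_p\big(\sqrt{h^*/n}+1/n\big).$$

3. *Asymptotic normality: suppose also that $K$ does not depend on $T$. If $nh^*\to\infty$, then*
$$\sqrt n\,U_T^{1/2}(\hat\xi-\xi^*)\Rightarrow N(0,\sigma^2I).$$
*If $nh^*=O(1)$, then*
$$\sqrt n\,(U_T^0)^{1/2}(\hat\alpha-\alpha^*)\Rightarrow N(0,\sigma^2I).$$

The rates in part 2 do not involve $q$. The first limit in part 3 is that of least squares with $K$ known. The second is that of least squares with the whole transition function known.

**Remark 3.2.** Fix $q$, $\gamma$ and a parameter with $h^*>0$ and $b^*\ne0$, and take $k=q$. If $\lambda/\sqrt T\to0$ and $\lambda T^{(\gamma-1)/2}\to\infty$, then (4) holds for a slowly increasing $L$. Parts 1 and 3 and the delta method then give the conclusions of Theorem 4.2 of Jiang and Xia under their tuning conditions. We pay for uniformity by assuming contraction, bounded parameters and (C1), which is stronger than their finite variance condition.

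Condition (4) can be met without knowing $h^*$.

**Corollary 3.3.** *Assume (C1)–(C3), and let $L\ge\log q$ tend to infinity. There are constants $B_0,C_0$ such that (4) holds in each of the following cases.*

1. *$\gamma=1$, $\lambda\ge L^{A+2}$ and $\lambda r(1)/\beta_{\min}\to0$.*

2. *$\gamma/\log L\to\infty$ and $\lambda=(B\tilde r)^{\gamma-1}$, where $\tilde r=(\tilde hL/n)^{1/2}+L/n$ and $B\ge B_0$, and*
$$\beta_{\min}\ge C_0B\big(\sqrt{h^*L/n}+L/n\big).\tag{5}$$

## 4. A LOWER BOUND FOR ALL SELECTION RULES

For $0\le h\le M/2$ and $0<d\le1/2$, let $\mathcal P(h,d)$ be the set of parameters satisfying (C2) and (C3) with $h^*=h$ and $\beta_{\min}\ge d$.

**Theorem 4.1.** *Let the errors be $N(0,\sigma^2)$. Let $\hat K$ be any selection rule based on $y_1,\dots,y_T$, possibly using $h$ and $d$, and put $e=\sup_{\mathcal P(h,d)}P(\hat K\ne K)$. Then*

$$(1-e)\log\frac{q-1}{e}\le C+C\,\frac{Td^2}{h+d}.\tag{6}$$

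*In particular, if $m\le T/2$ and $e\to0$, then there is a sequence $L\ge\log q$ with $L\to\infty$ such that eventually $d\ge c(\sqrt{hL/n}+L/n)$.*

Thus, for $m\le T/2$, condition (5) with $B=B_0$ is optimal up to a constant factor at every width, whether $q$ is bounded or not. When $q\to\infty$, the critical order is $\sqrt{\log q/T}$ at a fixed positive width. It decreases with $h$ until $h$ is of order $\log q/T$, and then stays at $\log q/T$.

## 5. COMPUTATIONAL ISSUES

For $q>k$, the initial estimator requires $\binom qk$ smooth least squares fits of bounded dimension. For $q\le k$ it requires one. The penalized step involves at most $k$ lags. These problems are not convex, and our results concern their global minimizers. We make no claim about a particular iterative algorithm.

The constant $B_0$ is not explicit. Corollary 3.3 allows $B$ to increase slowly with $T$, which avoids the need to know $B_0$ at the cost of the same slow factor in (5).

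## APPENDIX A. PROOFS

*Proof of Lemma 1.1.* Put $\varrho=\rho^{1/p}$ and $V_s=\max_{0\le i<p}\varrho^i|y_{s-i}|$. By (C2), $|y_s|\le C+\rho\max_{1\le i\le p}|y_{s-i}|+|\varepsilon_s|$. Hence

$$V_s\le\varrho V_{s-1}+C+|\varepsilon_s|.\tag{7}$$

Let $m_0=\max(p,\max K)$. The vectors $X_t=(y_t,\dots,y_{t-m_0+1})$ form a Markov chain. By (7), for some $l\ge m_0$,
$$E(|X_{t+l}|\mid X_t)\le|X_t|/2+C'.$$
By (C1), the $l$-step transition density is bounded below on every product of two bounded sets. Under these two conditions, Harris' theorem (Hairer and Mattingly, 2011) gives a unique invariant law. It also bounds the total variation distance to that law after $j$ steps from $x$ by $C''(1+|x|)\varrho_1^j$, where $C''$ and $\varrho_1<1$ depend only on the drift and minorization bounds.

The stationary solution therefore exists and is geometrically strongly mixing, with constants that also depend on $m_0$. We use mixing only for part 3 of Theorem 3.1.

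Iterating (7) and using stationarity gives $|y_s|\le C+\sum_{i\ge0}\varrho^i|\varepsilon_{s-i}|$. By the Cauchy–Schwarz inequality,

$$\sum_{s\in I}y_s^2\le C|I|+\sum_sv_s\varepsilon_s^2,$$

with deterministic weights satisfying $0\le v_s\le C$ and $\sum_sv_s\le C|I|$. Choose $c$ so that $cv_s\le1/(2M_0)$. Then $1\le Ee^{cv_s\varepsilon_s^2}\le e^{Cv_s}$.

Let $P'$ have density proportional to $\exp(c\sum_sv_s\varepsilon_s^2)$ with respect to $P$. Under $P'$, the variable $\varepsilon_s$ is still independent of $\mathscr F_{s-1}$, and its density is at most $M_0$. By successive conditioning, $y_I=(y_s)_{s\in I}$ has $P'$-density at most $M_0^{|I|}$. Thus, for measurable $\psi\ge0$,

$$E\{\psi(y_I)e^{c|y_I|^2}\}\le C^{|I|}E'\psi(y_I)\le(CM_0)^{|I|}\int\psi .\qquad\square$$

For the next four lemmas, fix $S\supset K$ with $|S|\le2k$. Put $J=\{1,\dots,p\}\cup S$ and $Y_t=(y_{t-j})_{j\in J}$. We regard $x$ and $z$ as functions of $u\in\mathbb R^J$ and write $g_t(\eta)=g_\eta(Y_t)$. Let $\Omega=\{u:|u|\le M+1\}$ and $\varphi=\Phi'$. Sums over $t$ run from $m+1$ to $T$, and

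$$\|\psi\|^2=\sum_t|\psi(Y_t)|^2,\qquad\langle\varepsilon,\psi\rangle=\sum_t\varepsilon_t\psi(Y_t).$$

For any finite $H\subset\mathbb Z$, greedy colouring splits the $n$ times into at most $|H|^2$ classes, within each of which the sets $t+H$ are disjoint. The first lemma uses such a class as a coding set in the sense of Besag (1974).

**Lemma A.1.** *The density of $Y_t$ is at least $c$ on $\Omega$. If $0\le\psi\le C_1$, then for some $c'>0$ depending also on $C_1$,*

$$E\exp\Big\{-\sum_t\psi(Y_t)\Big\}\le2\exp\Big\{-c'n\int_\Omega\psi\Big\}.$$

*Proof.* Given $\mathscr F_0$, the density of $(y_1,\dots,y_T)$ is $\prod_{s=1}^Tf(y_s-g_s(\eta^*))$. Factor $s$ involves only the indices in $s-\Lambda$, where $\Lambda=\{0,\dots,p\}\cup K$. Take $H=-J+\Lambda-\Lambda$ and a colour class $I$ with $|I|\ge cn$.

Condition on all $y_s$, $s\le T$, outside the blocks $t-J$, $t\in I$. A factor that involves block $t-J$ has all its indices in $t+H$. The blocks are therefore conditionally independent. Each has a density proportional to the product of the boundedly many factors that involve it. The integral of this product is at most $C$: bound the factors with $s\notin t-J$ by $M_0$, and integrate the others from the latest time to the earliest.

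Call $t$ good if all conditioned variables with indices in $t+H$ are at most $R$ in absolute value. For good $t$, condition (C1) bounds the conditional density of $Y_t$ below on $\Omega$ by some $c(R)>0$. For large $R$, Lemma 1.1 shows that each $t$ is good with probability at least $1/2$. This proves the first assertion.

If more than half of $I$ is not good, the sum of $y_s^2$ over $\bigcup_{t\in I}(t+H)$ exceeds $R^2|I|/2$. By Lemma 1.1 and the exponential Markov inequality, this has probability at most $e^{-|I|}$ for large $R$. Since $1-e^{-\psi}$ is at least a constant multiple of $\psi$, the expectation in the lemma is at most

$$e^{-|I|}+\exp\Big\{-c''|I|\int_\Omega\psi\Big\}.$$

The result follows because $\int_\Omega\psi$ is bounded. $\square$

**Lemma A.2.** *If $\eta\in\Theta$, $\beta$ is supported in $S$ and $\beta^\top\beta^*\ge0$, then*

$$n\int_\Omega(g_\eta-g_{\eta^*})^2\ge c\,\Delta(\eta).$$

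*Proof.* Put $\omega^2=\Delta(\eta)/n$. If the claim fails, there is a sequence of pairs $(\eta,\eta^*)$ with $\omega>0$ and

$$\int_\Omega(g_\eta-g_{\eta^*})^2=o(\omega^2).\tag{8}$$

We suppress the sequence index and take subsequences freely. After relabelling the lags, we may assume that $J$ is fixed and that both parameters converge. The limit of $\eta^*$ satisfies (C3). The map $\eta\mapsto g_\eta$ is continuous into $L^2(\Omega)$, also at $h=0$. As $\omega$ is bounded, the two limits give the same function almost everywhere on $\Omega$.

*Step 1. The limits coincide.* In this step $\eta$ and $\eta^*$ denote the limits.

Suppose $h^*=0$. By (C3), $x^\top b^*\ne0$ on a dense subset of the hyperplane $\{z^*=0\}$, and this hyperplane meets the interior of $\Omega$. The function $g_{\eta^*}$ jumps at each such point. Hence $h=0$ and the two hyperplanes agree. The sign convention gives $(\mu,\beta)=(\mu^*,\beta^*)$, and comparing the two affine pieces gives $(a,b)=(a^*,b^*)$.

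Suppose $h^*>0$. Along almost every line parallel to $\beta^*$, the second derivative of $g_{\eta^*}$ is a nonzero polynomial times $\varphi(z^*/h^*)$. Thus $g_{\eta^*}$ is not affine on any open set, and $h>0$. By analyticity, $g_\eta=g_{\eta^*}$ on $\mathbb R^J$. Comparing second derivatives shows that $\varphi(z/h)/\varphi(z^*/h^*)$ is rational on each such line, so $(z/h)^2-(z^*/h^*)^2$ is constant there. With $\beta^\top\beta^*\ge0$, this forces $z/h=z^*/h^*$, and hence $(\mu,\beta,h)=(\mu^*,\beta^*,h^*)$. Letting $z^*\to-\infty$ and then $z^*\to+\infty$ along these lines gives $a=a^*$ and $b=b^*$.

*Step 2. The limiting width is positive.* Here $\omega$ has the same order as $|\eta-\eta^*|$. Let $(\dot a,\dot b,\dot\mu,\dot\beta,\dot h)$ be the limit of $(\eta-\eta^*)/|\eta-\eta^*|$. Then $\dot\beta\perp\beta^*$. By (8) and analyticity, at the limiting parameter,

$$x^\top\dot a+(x^\top\dot b)\Phi(z/h)+\frac{x^\top b}{h}\,\varphi(z/h)\Big(\dot\mu+\dot\beta^\top u-\frac{\dot h}{h}z\Big)=0\quad\text{on }\mathbb R^J.$$

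Letting $z\to\mp\infty$ as before gives $\dot a=\dot b=0$. Since $b\ne0$, we get $(\dot\mu,\dot\beta)=(\dot h/h)(\mu,\beta)$. Orthogonality yields $\dot h=0$, so the limiting unit vector vanishes. This is a contradiction.

*Step 3. The limiting width is zero.* Put $\ell=h^*+\delta\to0$. Then $\delta\le\ell^{1/2}\omega=o(\omega)$. Write $g_\eta-g_{\eta^*}=G_1+G_2$, where

$$G_1=x^\top(a-a^*)+x^\top(b-b^*)\Phi(z/h),\qquad G_2=(x^\top b^*)\{\Phi(z/h)-\Phi(z^*/h^*)\}.$$

Consider the two parts of $\Omega$ at distance more than $1/2$ from the limiting hyperplane. Both have nonempty interior. On them $|G_2|\le C\delta=o(\omega)$, and $\Phi(z/h)$ tends uniformly to $0$ and $1$ respectively. Hence (8) implies $|a-a^*|+|b-b^*|=o(\omega)$. With $\pi=\delta/\ell$, it follows that

$$\omega^2\sim\pi^2\ell,\qquad\int_\Omega G_2^2=o(\pi^2\ell).$$

Write $(\mu-\mu^*,\beta-\beta^*,h-h^*)=\delta(\dot\mu,\dot\beta,\dot h)$. We may assume that $\pi$ and the dotted quantities converge. In the limit, $\dot\beta\perp\beta^*$ and $|\dot\mu|+|\dot\beta|+|\dot h|=1$.

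Substitute $u=(\ell\zeta-\mu^*)\beta^*+w$, with $w\perp\beta^*$, $|w|\le1/2$ and $|\zeta|\le1/(2\ell)$, using convergent orthonormal coordinates for $w$. If $|J|=1$, the variable $w$ is absent. The Jacobian is $\ell$, and

$$\frac zh=\frac{\zeta+\pi(\dot\mu+\dot\beta^\top u)}{1-\pi+\pi\dot h},\qquad\frac{z^*}{h^*}=\frac{\zeta}{1-\pi}.$$

In the limit, $\dot\mu+\dot\beta^\top u$ becomes $v(w)=\dot\mu+\dot\beta^\top w$. Also $x^\top b^*$ becomes an affine function $j(w)$, which is not identically zero by (C3). Fatou's lemma gives $\iint j(w)^2\Psi(\zeta,w)^2\,d\zeta\,dw=0$, where, in terms of the limiting values,

$$\Psi=\begin{cases}\dfrac1\pi\Big\{\Phi\Big(\dfrac{\zeta+\pi v(w)}{1-\pi+\pi\dot h}\Big)-\Phi\Big(\dfrac{\zeta}{1-\pi}\Big)\Big\},&\pi>0,\\[2mm]\varphi(\zeta)\{v(w)-\dot h\zeta\},&\pi=0.\end{cases}$$

For almost every $w$ we have $(v(w),\dot h)\ne(0,0)$. The first expression then compares two different, possibly degenerate, normal distribution functions. The second is nonzero for almost every $\zeta$. In both cases the integral is positive, a contradiction. $\square$

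We next bound the fluctuations of $Q$. Let $D(h)$ be the diagonal matrix that multiplies $(a,b)$ by $n^{-1/2}$ and $(\mu,\beta_S,h)$ by $\sqrt{h/n}$. Put $\bar h=\max(h^*,1/n)$ and $D=D(\bar h)$. Let $\eta^\circ$ be $\eta^*$ with its width replaced by $\bar h$. Note that

$$1/n\le\sqrt{\bar h/n}\le\bar h,\qquad r(1)/2\le\sqrt{\bar h/n}\le r(1).$$

Define $\mathcal B_S(\tau)=\{\eta\in\Theta_n(S):\beta^\top\beta^*\ge0,\ \Delta(\eta)\le\tau\}$. We assume $n\ge M$ from now on.

**Lemma A.3.** *We have $E|Q(\eta^\circ)-Q(\eta^*)|\le C$. For $\tau\ge2$, every $\eta\in\mathcal B_S(\tau)$ satisfies $|D^{-1}(\eta-\eta^\circ)|\le C\tau$. There is a constant $A_0$ such that, with probability at least $1-e^{-\tau}$,*

$$|Q(\eta)-Q(\eta')|\le\tau^{A_0}|D^{-1}(\eta-\eta')|\quad\text{for all }\eta,\eta'\in\mathcal B_S(\tau).$$

*Proof. Step 1. Moment bounds.* For $\eta_1\in\Theta_n(S)$, call $\{\eta_1+D(h_1)v:|v|\le1/2\}$ the cell at $\eta_1$. On a cell, $h_1/2\le h\le3h_1/2$ and $1/2\le|\beta|\le3/2$. We define $g_\eta$ there by the same formula. Put

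$$F_\eta(u)=(1+|u|)^4\big\{n^{-1/2}+(nh)^{-1/2}e^{-z^2/(4h^2)}\big\}.$$

Each differentiation in a transition coordinate of $v$ contributes a factor $\sqrt{h_1/n}/h\le2(nh_1)^{-1/2}$. A polynomial times $\varphi(\zeta)$ is at most $Ce^{-\zeta^2/4}$. Therefore

$$|\partial_v^jg_\eta|\le C(nh_1)^{-(j-1)/2}F_\eta,\qquad j=1,2,3.\tag{9}$$

Since $|\varepsilon_t|\le C(1+|y_t|+|Y_t|)$, we have $(1+\varepsilon_t^2)F_\eta(Y_t)^2\le W(y_t,Y_t)$, where $W(u_0,u)=C(1+|u_0|+|u|)^2F_\eta(u)^2$. Use the bounds

$$(1+s)^{10i}e^{-cs^2}\le(Ci)^{5i}\quad(s\ge0),\qquad\int e^{-z^2/(2h^2)-c|u|^2}du\le Ch .$$

They give, for integers $i\ge1$,

$$n\int W^ie^{-c(u_0^2+|u|^2)}\,du_0\,du\le(Ci)^{5i}(nh)^{1-i}.\tag{10}$$

Colour the times so that the sets $t-(J\cup\{0\})$ are disjoint within each class. Expand the $N$th power of $\sum W(y_t,Y_t)$ over one class, and group the terms according to which times coincide. There are at most $N^N$ patterns. By Lemma 1.1, (10) and $nh\ge1/2$, each pattern contributes at most $(CN)^{5N}$ to the expectation. Summing over the classes, the $L^N$ norm of $\sum_tW(y_t,Y_t)$ is at most $CN^6$.

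For $N\ge2$, the $L^N$ norm of a martingale is at most $N-1$ times that of its square function (Burkholder, 1988). Hence, for any function with $|\psi|\le F_\eta$,

$$(E\|\psi\|^{2N})^{1/N}\le CN^6,\qquad(E|\langle\varepsilon,\psi\rangle|^N)^{1/N}\le CN^4.\tag{11}$$

On a ball of bounded dimension less than $N$, Sobolev's inequality gives $\sup|Z|^N\le C^N\int(|Z|^N+|\nabla Z|^N)$. Apply it to $\langle\varepsilon,\partial_v^jg_\eta\rangle$ and $\|\partial_v^jg_\eta\|^2$ as functions of $v$. With

$$Z_j=\sup_{|v|\le1/2}\big\{|\langle\varepsilon,\partial_v^jg_\eta\rangle|+\|\partial_v^jg_\eta\|\big\},$$

we obtain from (9) and (11) that

$$(EZ_j^N)^{1/N}\le CN^4(nh_1)^{-(j-1)/2},\qquad j=1,2.\tag{12}$$

Smaller values of $N$ are covered by monotonicity of $L^N$ norms.

If $h^*<1/n$, then $|\Phi(nz)-\Phi(z/h^*)|\le e^{-n^2z^2/2}$. Thus $|g_{\eta^\circ}-g_{\eta^*}|\le CF_{\eta^\circ}$ in all cases, and (11) applies to this difference. The first assertion now follows from

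$$Q(\eta)-Q(\eta^*)=\|g_\eta-g_{\eta^*}\|^2-2\langle\varepsilon,g_\eta-g_{\eta^*}\rangle.\tag{13}$$

*Step 2. Covering.* Let $\mathcal N$ consist of the $\eta\in\Theta_n(S)$ such that $\beta^\top\beta^*\ge0$, $h\ge\bar h/(16\tau)$, and each of the five blocks of $D^{-1}(\eta-\eta^\circ)$ has norm at most $3\tau$.

This set contains $\eta^\circ$ and $\mathcal B_S(\tau)$. Indeed, the block bounds follow from (2). If $h^*\le16\tau/n$, the bound on $h$ follows from $h\ge1/n$. Otherwise $r(\tau)\le h^*/2$, so $h\ge\bar h/2$.

On $\mathcal N$ we have $1/(16\tau)\le h/\bar h\le4\tau$. Hence $D^{-1}D(h)$ and its inverse have norm at most $4\sqrt\tau$, and $\mathcal N$ is covered by at most $\tau^C$ cells centred in $\mathcal N$. Apply Markov's inequality to (11) and (12), with $N$ a large multiple of $\tau$, and take a union bound. With probability at least $1-e^{-\tau}$, the variables $Z_1$ of all these cells and $\|g_{\eta^\circ}-g_{\eta^*}\|$ are at most $\tau^C$.

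Any two points of $\mathcal N$ can be joined within $\mathcal N$ by moving $\beta$ along a shortest arc of its spherical cap and moving the other coordinates linearly. In the norm $|D^{-1}\cdot|$, this path is at most twice as long as their distance. Integration along it gives

$$\|g_\eta-g_{\eta'}\|+|\langle\varepsilon,g_\eta-g_{\eta'}\rangle|\le\tau^C|D^{-1}(\eta-\eta')|.$$

Taking $\eta'=\eta^\circ$ also gives $\|g_\eta-g_{\eta^*}\|\le\tau^C$. The Lipschitz bound follows from (13). $\square$

The next lemma follows the method of shells and nets of Ibragimov and Has'minskii (1981).

**Lemma A.4.** *There is $c_0>0$ such that, for all $\tau\ge C$, with probability at least $1-Ce^{-c\tau}$,*

$$Q(\eta)-Q(\eta^*)\ge c_0\Delta(\eta)$$

*for all $\eta\in\Theta_n(S)$ with $\beta^\top\beta^*\ge0$ and $\Delta(\eta)>\tau$.*

*Proof.* Fix $\eta$ and put $\psi=g_\eta-g_{\eta^*}$ and $\Delta=\Delta(\eta)$. Lemma A.1 applied to $\psi^21_\Omega$, together with Lemma A.2, gives $Ee^{-\|\psi\|^2}\le2e^{-c_1\Delta}$. Hence

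$$P(\|\psi\|^2\le c_1\Delta/2)\le2e^{-c_1\Delta/2}.$$

By (C1), $Ee^{s\varepsilon_t}\le e^{Cs^2}$ for all $s$. Successive conditioning shows that $\exp\{s\langle\varepsilon,\psi\rangle-Cs^2\|\psi\|^2\}$ has mean at most one. The choice $s=1/(8C)$ yields

$$P\big(2\langle\varepsilon,\psi\rangle\ge\|\psi\|^2/4+c_1\Delta/8\big)\le e^{-c\Delta}.$$

By (13), $Q(\eta)-Q(\eta^*)\ge c_1\Delta/4$ with probability at least $1-3e^{-c\Delta}$.

Now let $\tau_i=2^i\tau$. By Lemma A.3, the shell $\mathcal B_S(2\tau_i)\setminus\mathcal B_S(\tau_i)$ contains a net of at most $\tau_i^C$ points with mesh $(2\tau_i)^{-A_0}$ in the norm $|D^{-1}\cdot|$. Apply the pointwise bound on the net and the Lipschitz bound elsewhere. Except with probability $3\tau_i^Ce^{-c\tau_i}+e^{-2\tau_i}$, the whole shell satisfies

$$Q(\eta)-Q(\eta^*)\ge c_1\tau_i/4-1\ge c_1\Delta(\eta)/16 .$$

Summing these probabilities over $i\ge0$ proves the lemma. $\square$

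*Proof of Theorem 2.1.* The point $\eta^\circ$ is feasible for both estimators. By Lemma A.3,
$$P\{Q(\eta^\circ)-Q(\eta^*)>c_0\tau\}\le C/\tau .$$
For $\eta^O$, apply Lemma A.4 with $S=K$. For $\tilde\eta$, apply it to the at most $(q+1)^k$ sets $K\cup S_0$ with $|S_0|\le k$. Bounded values of $\tau$ are covered by enlarging $C$. The rates follow from (2). $\square$

*Proof of Theorem 3.1. Step 1. Localization.* Put $\tau=C_1L$ with a large constant $C_1\ge1$, and take $A=\max(C_1,A_0+1)$. Since $L\ge\log q$ and $L\to\infty$, the following hold together with probability tending to one:

- the conclusion of Lemma A.4 at level $\tau$, for all the sets $K\cup S_0$ above;
- the Lipschitz bound of Lemma A.3 at level $2\tau$, for the same sets;
- $Q(\eta^\circ)-Q(\eta^*)\le c_0\tau/2$.

We work on this event. There $\Delta(\tilde\eta)\le\tau$, so

$$\delta(\tilde\eta)\le r(\tau)\le Ar(L).\tag{14}$$

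Dividing the first quantity in (4) by the second shows that $\{2Ar(L)/\beta_{\min}\}^\gamma<1$ with probability tending to one. Thus $\beta_{\min}>2Ar(L)$ eventually. By (14), $|\tilde\beta_j|\ge\beta_{\min}/2$ on $K$ and $|\tilde\beta_j|\le Ar(L)$ off $K$. In particular $K\subset\tilde S$. By (4),

$$\kappa_T:=\max_{j\in K}\lambda r(1)w_j\to_p0,\qquad\lambda r(1)w_j\ge L^A\ \text{ for all }j\in\tilde S\setminus K,\tag{15}$$

the latter with probability tending to one.

Put $\Pi(\beta)=\lambda\sum_{j\in K}w_j|\beta_j|$. By (2), $|\beta-\beta^*|\le r(1)\{1+\Delta(\eta)\}$, and so

$$|\Pi(\beta)-\Pi(\beta^*)|\le\sqrt k\,\kappa_T\{1+\Delta(\eta)\}.\tag{16}$$

Compare (3) at $\hat\eta$ and $\eta^\circ$, and discard the nonnegative penalty off $K$. This gives

$$Q(\hat\eta)-Q(\eta^*)\le Q(\eta^\circ)-Q(\eta^*)+\sqrt k\,\kappa_T\{1+\Delta(\hat\eta)\}.\tag{17}$$

When $\kappa_T$ is small, (17) and Lemma A.4 force $\Delta(\hat\eta)\le\tau$. Hence $|\hat\beta-\beta^*|<\beta_{\min}/2$, and the signs on $K$ are correct.

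*Step 2. Exact zeros.* Suppose that $\hat\beta_j\ne0$ for some $j\notin K$. For the index $i$ chosen in Section 3, we have $|\hat\beta_i|\ge1/(2\sqrt k)$. Decrease $|\hat\beta_j|$ by a small $s>0$ and increase $|\hat\beta_i|$ so that the norm remains one. The increase is at most $2\sqrt k\,s$. For small $s$ the new parameter lies in $\mathcal B_{\tilde S}(2\tau)$. By Lemma A.3 and (15), the criterion (3) changes by at most

$$\frac{s}{r(1)}\big\{C(2C_1L)^{A_0}+2\sqrt k\,\kappa_T-L^A\big\}.$$

This is negative for large $L$, which contradicts minimality. Part 1 follows.

*Step 3. Oracle fit.* We now know that $\hat\eta\in\Theta_n(K)$ with probability tending to one. Combine (17) with Lemma A.4 for the single set $K$ at a large fixed level. Since $Q(\eta^\circ)-Q(\eta^*)=O_p(1)$, we get $\Delta(\hat\eta)=O_p(1)$. This gives the rates. By (16) and Theorem 2.1, with probability tending to one,

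$$0\le Q(\hat\eta)-Q(\eta^O)\le\Pi(\beta^O)-\Pi(\hat\beta)=o_p(1).$$

This proves part 2.

*Step 4. The case $nh^*\to\infty$.* Take $S=K$. Write $\xi=\xi^*+D_\xi v$, where $D_\xi$ is the corresponding submatrix of $D$, and let $\eta(v)$ be the full parameter. Put

$$\dot g_t=\partial_vg_t(\eta(v))|_{v=0},\qquad\Sigma=nE(\dot g_t\dot g_t^\top)=nD_\xi U_TD_\xi,\qquad\Gamma=\sum_t\varepsilon_t\dot g_t .$$

By (9), $|\dot g_t|\le CF_{\eta^*}(Y_t)$, so (10) bounds the eigenvalues of $\Sigma$ above. Apply Lemma A.2 to $\eta(sv)$, divide by $s^2$ and let $s\to0$. With the density bound in Lemma A.1, this gives $v^\top\Sigma v\ge c|v|^2$.

Let $H_t$ be an entry of $\dot g_t\dot g_t^\top$. By Lemma 1.1 and (10),

$$|\operatorname{Cov}(H_t,H_{t+l})|\le\begin{cases}C/(n^2h^*),&0\le l\le m_0,\\ C/n^2,&l>m_0,\end{cases}$$

because in the second case the two variables involve disjoint sets of times. For $l>(\log n)^2$ we use instead Davydov's inequality (Hall and Heyde, 1980, Corollary A.2). It bounds the covariance by $8(EH_t^4)^{1/2}$ times the square root of the strong mixing coefficient. As $m_0$ is fixed, this is at most $Ce^{-cl}$, with constants that also depend on $m_0$. Consequently

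$$\operatorname{Var}\Big(\sum_tH_t\Big)=O\Big(\frac1{nh^*}+\frac{(\log n)^2}{n}\Big),\qquad\sum_t\dot g_t\dot g_t^\top=\Sigma+o_p(1).$$

Moreover, $\sum_tE|\varepsilon_t\dot g_t|^4\le C/(nh^*)\to0$. The conditional variances converge and Lyapunov's condition holds, so the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $\Sigma^{-1/2}\Gamma\Rightarrow N(0,\sigma^2I)$.

Fix $R$. For large $n$, the set $\{\eta(v):|v|\le R\}$ lies in $\Theta_n(K)$. It is covered by boundedly many cells, whose centres satisfy $h_1/h^*\to1$. The map $v\mapsto D^{-1}\eta(v)$ has bounded first derivatives there, and its second derivatives are $O(\sqrt{h^*/n})=o(1)$. The chain rule and (12) give

$$\sup_{|v|\le R}\big\{|\langle\varepsilon,\partial_v^2g_{\eta(v)}\rangle|+\|\partial_v^2g_{\eta(v)}\|\big\}=o_p(1).$$

By Taylor's formula and (13), uniformly in $|v|\le R$,

$$Q(\eta(v))-Q(\eta^*)=v^\top\Sigma v-2v^\top\Gamma+o_p(1).$$

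By part 2, $\hat v=D_\xi^{-1}(\hat\xi-\xi^*)$ is $O_p(1)$ and minimizes the left side up to $o_p(1)$. Comparison with $v=\Sigma^{-1}\Gamma=O_p(1)$ gives $\hat v=\Sigma^{-1}\Gamma+o_p(1)$. Finally, $\sqrt nU_T^{1/2}D_\xi\Sigma^{-1/2}$ is an orthogonal matrix. The first limit in part 3 follows.

*Step 5. The case $nh^*=O(1)$.* By part 2, for large $R$ the event that $\delta(\hat\eta)$, $\hat h$ and $h^*$ are all at most $R/n$ has probability arbitrarily close to one. On this event, $|\hat z_t-z_t^*|\le R(1+|Y_t|)/n$. If $|z_t^*|$ exceeds twice this bound, then $\hat z_t$ has the sign of $z_t^*$ and $|\hat z_t|\ge|z_t^*|/2$. Use the normal tail bound in that case and the bound one otherwise. This gives

$$|\Phi(\hat z_t/\hat h)-\Phi(z_t^*/h^*)|\le C_R\frac{(1+|Y_t|)^2}{1+(nz_t^*)^2}.$$

By Lemma 1.1, the right side multiplied by $(1+|Y_t|+|\varepsilon_t|)^2$ has expectation $O(1/n)$.

Let $\hat\chi_t$ be $\chi_t$ evaluated at $\hat\eta$. With probability tending to one, $\hat\alpha$ is an interior point and solves $\sum_t\hat\chi_t(y_t-\hat\chi_t^\top\hat\alpha)=0$. By the preceding bound, replacing $\hat\chi_t$ by $\chi_t$ changes this sum by $O_p(1)$. Thus

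$$\Big(\sum_t\chi_t\chi_t^\top\Big)(\hat\alpha-\alpha^*)=\sum_t\chi_t\varepsilon_t+O_p(1).$$

All moments of $\chi_t$ are bounded, so Davydov's inequality gives $n^{-1}\sum_t\chi_t\chi_t^\top=U_T^0+o_p(1)$. Lemmas A.1 and A.2, with only $\alpha$ perturbed, bound the eigenvalues of $U_T^0$ below. The martingale central limit theorem gives the second limit. $\square$

*Proof of Corollary 3.3.* We have $r(1)\le r(L)\le Lr(1)$. Case 1 follows as soon as $L\ge A$.

In case 2, the bound (14), whose proof did not use (4), gives

$$|\tilde h-h^*|\le Ar(L)\le h^*/2+CL/n$$

with probability tending to one. Hence $c_2r(L)\le\tilde r\le C_2r(L)$ for constants $c_2\le1\le C_2$. Take $B_0=2A/c_2$ and $C_0=4C_2$. Then, eventually,

$$\frac{\lambda r(1)}{\{Ar(L)\}^\gamma}=\Big(\frac{B\tilde r}{Ar(L)}\Big)^{\gamma-1}\frac{r(1)}{Ar(L)}\ge\frac{2^{\gamma-1}}{AL}\ge L^A .$$

By (5), also

$$\lambda r(1)\Big(\frac2{\beta_{\min}}\Big)^\gamma=\Big(\frac{2B\tilde r}{\beta_{\min}}\Big)^{\gamma-1}\frac{2r(1)}{\beta_{\min}}\le2^{1-\gamma}\to0.\qquad\square$$

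*Proof of Theorem 4.1.* We use a standard argument of Fano type. For $j=1,\dots,q$, let $P_j$ be the stationary law of $(y_1,\dots,y_T)$ in the model $y_t=\nu\Phi(z_t^{(j)}/h)+\varepsilon_t$, where

$$z_t^{(1)}=y_{t-1},\qquad z_t^{(j)}=\sqrt{1-d^2}\,y_{t-1}+d\,y_{t-j}\quad(j\ge2).$$

All these models belong to $\mathcal P(h,d)$.

For $u\in\mathbb R^2$ and $h>0$, put $G_s(u)=\Phi\{(u_1\cos s+u_2\sin s)/h\}$. Rotating the coordinates shows that

$$\int|\partial_sG_s|e^{-c|u|^2}du\le C,\qquad\int|\partial_sG_s|^2e^{-c|u|^2}du\le C/h.$$

Let $s_0=\arcsin d\le2d$, and integrate over $0\le s\le s_0$. Use $|G_{s_0}-G_0|\le1$ with the first bound and the Cauchy–Schwarz inequality with the second. This gives

$$\int(G_{s_0}-G_0)^2e^{-c|u|^2}du\le C\min(d,d^2/h)\le\frac{2Cd^2}{h+d}.\tag{18}$$

By dominated convergence, (18) also holds at $h=0$.

We now apply the chain rule for Kullback–Leibler divergence. Under every $P_j$, the law of $y_1$ is a mixture of normal laws with variance $\sigma^2$ and means in $[0,\nu]$. By joint convexity, the first term of the chain rule is at most $\nu^2/(2\sigma^2)$.

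For $t\ge2$, the conditional law of $y_t$ given $y_1,\dots,y_{t-1}$ under $P_1$ is $N(\nu\Phi(y_{t-1}/h),\sigma^2)$. Under $P_j$ it is a mixture of the laws $N(\nu\Phi(z_t^{(j)}/h),\sigma^2)$ over the unobserved past. Convexity, Lemma 1.1 and (18) therefore give

$$\mathrm{KL}(P_j\|P_1)\le C+CTd^2/(h+d).$$

The events $\mathcal A_j=\{\hat K=\{1,j\}\}$, $j\ge2$, are disjoint, and each is an error under $P_1$. So $P_1(\mathcal A_j)\le e/(q-1)$ for some $j$, while $P_j(\mathcal A_j)\ge1-e$. The data processing inequality yields

$$\mathrm{KL}(P_j\|P_1)\ge P_j(\mathcal A_j)\log\frac1{P_1(\mathcal A_j)}-\log2\ge(1-e)\log\frac{q-1}{e}-\log2 .$$

This proves (6).

Finally, suppose that $m\le T/2$ and $e\to0$, and put $L'=nd^2/(h+d)$. By (6), $L'\to\infty$ and eventually $L'\ge c\log q$. The definition of $L'$ gives $d\ge L'/n$ and $d\ge\sqrt{hL'/n}$. The last assertion follows with $L=\max(L',\log q)$. $\square$

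## REFERENCES

[1] Amiri, A. and Dachian, S. (2020). On smooth change-point location estimation for Poisson processes. arXiv:2009.13968.

[2] Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* **36** 192–236.

[3] Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* **157–158** 75–94.

[4] Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.* **21** 520–533.

[5] Chan, K. S. and Tong, H. (1986). On estimating thresholds in autoregressive models. *J. Time Ser. Anal.* **7** 179–190.

[6] Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* **63** 109–117.

[7] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

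[8] Hsu, D. and Mazumdar, A. (2023). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.

[9] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

[10] Jiang, Q. and Xia, Y. (2011). Threshold variable selection via a $L_1$ penalty approach. *Stat. Interface* **4** 137–148.

[11] Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

[12] Kuchelmeister, F. and van de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

[13] Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2021). Factor-driven two-regime regression. *Ann. Statist.* **49** 1656–1678. arXiv:1810.11109.

[14] Matsumoto, N. and Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

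[15] Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. arXiv:2105.11591.

[16] Ohnishi, Y. and Li, F. (2026). Bayesian change-plane regression. arXiv:2604.23851.

[17] Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *J. Econometrics* **141** 704–735.

[18] Tong, H. and Lim, K. S. (1980). Threshold autoregression, limit cycles and cyclical data. *J. Roy. Statist. Soc. Ser. B* **42** 245–292.

[19] Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418–1429.
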